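\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\med}{median}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\allowdisplaybreaks

\title{Active Learning for Multiple Models with Label Complexity Independent of the Number of Models}
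\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning (AL) for multiple target models asks for one set of labels from which $k$ different models can be trained. In the worst case, the known label bounds grow linearly with $k$. We show that the dependence on $k$ disappears once a $\delta$ fraction of the models may fail, with no assumption relating the models to each other.

For arbitrary finite hypothesis classes and the $\ell_p$ loss, $0<p<\infty$, we prove that $(1+\eps)$-optimal fits of $\tilde O(\eps^{-\max\{p,2\}}/\delta)$ randomly chosen models determine $(1+3\eps)$-optimal fits of all but a $\delta$ fraction of the models, without any further label. This number is optimal up to logarithmic factors. It does not depend on the size of the dataset, or on the number or capacity of the models. Hence, for fixed $\eps$ and $\delta$, if each model can be learned from $m$ queries by some method, then almost all of them can be learned from $O(m)$ queries in the same number of rounds.

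For Lipschitz neurons on $k$ arbitrary $d$-dimensional representations, we also give a one-shot algorithm based on average Lewis weights. It attains near-optimal mean loss with $\tilde O(d^{\max\{p/2,1\}}/\eps^{\max\{p,2\}})$ labels, which for $p\ge1$ is what a single model needs.
\end{abstract}

\section{Introduction}

Labels are often the most expensive part of a training set. Active learning (AL) lowers this expense by letting the learner decide which instances of an unlabeled pool are annotated \cite{Settles}. The selection is tailored to one target model, and labels chosen for one model can serve another model worse than a uniform sample does \cite{LLW,vTL}.

This matters when a task is deployed on many devices, each with its own architecture \cite{OFA}. Tang and Huang \cite{TH} formulated AL for multiple target models for this situation. Huang, Li, Sun and Tang \cite{HLST} gave a one-shot algorithm, which fixes all its queries before seeing any label. In their formulation, model $j\in[k]$ consists of a feature matrix $A^j\in\R^{n\times d}$, a linear layer $\theta$, and an $L$-Lipschitz activation $f$ with $f(0)=0$. Its loss on the label vector $y\in\R^n$ is $\ell_j(\theta)=\norm{f(A^j\theta)-y}_p^p$. Throughout the paper we write
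\[
q=\max\{p,2\}.
\]
They sample each row by its largest Lewis weight across the models, and obtain $\ell_j(\tilde\theta^j)\le C\big(\ell_j(\theta^j)+\eps L^p\norm{A^j\theta^j}_p^p\big)$, where $\theta^j$ is a minimizer. This takes $\tilde O(Td^{q/2-1}/\eps^4)$ labels, where $T=\sum_i\max_j w_i(A^j)$ lies between $d$ and $kd$. The saving over training the models separately rests on their experimental finding that $T$ grows slowly. For a single model, Li and Tai \cite{LiTai} later achieved
\begin{equation}\label{eq:goal}
\ell_j(\tilde\theta^j)\le \ell_j(\theta^j)+\eps H_j,\qquad H_j:=\ell_j(\theta^j)+L^p\norm{A^j\theta^j}_p^p,
\end{equation}
with $\tilde O(d^{q/2}/\eps^q)$ labels. This is nearly optimal for all $p\geq1$ \cite{LiTai,ILTW}.

The question behind this line of work is how many more labels $k$ models need than one. If every model must succeed, the worst-case answer is $k$ times as many, because the models may depend on disjoint parts of the pool. In this paper, we show that only a small fraction of the models is ever responsible for this growth. If a $\delta$ fraction may fail, the cost depends on neither $k$ nor $T$. In the setting of \cite{HLST}, the same holds for the mean loss over the models, which is what their regression experiments report.

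Our main result does not need frozen backbones. A model is an arbitrary finite set $\cF_j\subset\R^n$ of prediction vectors on the pool, for example the outputs of a deep architecture under all floating-point values of all its weights. No label bound depends on $|\cF_j|$. We call $h\in\cF_j$ \emph{$\alpha$-optimal} if $\norm{h-y}_p^p\le\alpha\min_{g\in\cF_j}\norm{g-y}_p^p$.

\paragraph{Theoretical Results.} We train a few random models, called \emph{pilots}, and derive the other models from them.

\begin{theorem}[Informal version of Theorem~\ref{thm:transfer} and Corollary~\ref{cor:labels}]\label{thm:intro1}
Let $p>0$, and let $\cF_1,\dots,\cF_k$ and $y$ be arbitrary. Given $(1+\eps)$-optimal hypotheses for
\[
N\lesssim \eps^{-q}\,\delta^{-1}\log(1/\eps)\log(1/\delta)
\]
random classes, and no access to $y$, one can output hypotheses for all $k$ classes that are $(1+3\eps)$-optimal for all but an expected $\delta$ fraction of them. Consequently, if each class has an active learner that uses $m$ labels and fails with probability at most $\delta$, then $Nm$ labels suffice for all but an expected $4\delta$ fraction of the classes. If the learners are one-shot, so is the combined algorithm.
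\end{theorem}

The learners are black boxes, and they may be adaptive and different for different classes. The error of each model is relative to its own optimum, even if the optima differ by orders of magnitude. The $0$--$1$ loss is a special case. In the setting of \cite{HLST}, we also remove the overhead in $\eps$.

\begin{theorem}[Informal version of Theorem~\ref{thm:lewis}]\label{thm:intro2}
Let $p>0$, and let $A^1,\dots,A^k\in\R^{n\times d}$ be arbitrary. There is a one-shot algorithm with $\tilde O(d^{q/2}/\eps^q)$ queries for which \eqref{eq:goal} holds in expectation after averaging over $j$. With $\tilde O(d^{q/2}/(\eps^q\delta))$ queries, \eqref{eq:goal} holds for all but an expected $\delta$ fraction of the models.
\end{theorem}

Thus, for the mean loss, any number of unrelated representations costs as many labels as one. Theorem~\ref{thm:lower} gives lower bounds that match up to logarithmic factors. The number of pilots is optimal for every $p>0$, and the label bound $Nm$ is optimal for $p\ge2$. Theorem~\ref{thm:intro2} is optimal among one-shot algorithms for $p\ge1$.

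\paragraph{Scope.} These results concern labels. The algorithm for Theorem~\ref{thm:intro1} solves linear programs with $|\cF_j|$ variables, so it is not computationally efficient for neural networks. The algorithm for Theorem~\ref{thm:intro2} solves one $d$-dimensional, possibly nonconvex, problem per model, as do those of \cite{HLST,LiTai}. In both theorems, the exceptional models depend on $y$ and are not identified.

\section{Related Work}

Tang and Huang \cite{TH} bound the query complexity of multiple classifiers by that of one suitably enlarged model, and propose to query in joint disagreement regions. Huang et al.\ \cite{HLST}, the closest work to ours, obtain the bound in terms of $T$ described above. Both bounds reflect how much the models differ. Whether actively chosen samples can be reused by other models has been studied mainly through experiments and counterexamples \cite{LLW,vTL}, in which the second model is trained on the selected sample. Our positive results use other training rules, and Section~\ref{sec:obs} shows why. We are not aware of an earlier bound for unrelated models that keeps a $(1+\eps)$ guarantee and is independent of $k$.

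For one matrix, active $\ell_p$ regression is well understood \cite{ChenPrice,MMWY}; see \cite{GKMMZ} for constrained least squares. The Lipschitz neuron was introduced to this setting in \cite{GHM}, and its query complexity was improved in \cite{HLST,GTXHLM,LiTai,ILTW}. For $k=1$ and $p\ge1$, Theorem~\ref{thm:intro2} recovers the upper bound of \cite{LiTai} up to logarithms. Its proof uses the entropy method of Bourgain, Lindenstrauss and Milman \cite{BLM}. Sampling from an average of importance distributions is classical \cite{VG}, and for $p=2$ our estimator is the familiar one that samples only the linear term of the loss.

Theorem~\ref{thm:intro1} is a form of distillation \cite{HVD}. Fitting a student to a good teacher gives a constant factor by the triangle inequality, so the content of the theorem is the factor $1+O(\eps)$. The theorem is also related to learning an objective from observed solutions. In that area, gradient methods give additive average regret for linear objectives \cite{SJ,BPS}, and regret linear in the dimension is also known \cite{CGG}. Joshi et al.\ \cite{Joshi}, with a method close to that of Syed and Schapire \cite{SS}, learn from optimal demonstrations with sample complexity logarithmic in the size of a finite reward class. Our multiplicative update is of their type. However, our class of objectives is indexed by $y\in\R^n$ and has no cover of size independent of $n$.

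We replace the cover by the possible messages of a randomized distance sketch. Such sketches go back to \cite{Indyk} for $p\le2$, and ours adapts the coordinated threshold sampling of \cite{DFMSZ}. A sketch is accurate for each fixed hypothesis but not uniformly over a class, so one cannot minimize it. We use it only for pairwise comparisons, which we aggregate by a maximal lottery \cite{Fishburn}, also called a von Neumann winner \cite{DHSSZ}.

\section{Our Approach}

\subsection{Preliminaries}

\paragraph{Notation.} The exponent $p>0$ is fixed, and the constants in $\lesssim$ and $O(\cdot)$ depend only on $p$. In our bounds, $\tilde O(\cdot)$ hides no factor involving $n$ or $k$. We write $a=(1\pm\eta)b$ for $|a-b|\le\eta b$, and $a_+=\max\{a,0\}$. The loss of $h\in\R^n$ is $\ell(h)=\norm{h-y}_p^p$. The standard basis vectors are $e_i$, and $\cN(X,\norm{\cdot},t)$ is the covering number of $X$ at radius $t$.

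\paragraph{The Cross Term.} For $a,b\in\R$, let $\psi(a,b)=|a-b|^p-|a|^p-|b|^p$. Then
\[
\norm{u-x}_p^p=\norm{u}_p^p+\norm{x}_p^p+\sum_i\psi(u_i,x_i).
\]

\begin{fact}\label{fact:psi}
For all $a,a',b\in\R$,
\[
|\psi(a,b)-\psi(a',b)|\lesssim
\begin{cases}
|a-a'|^{p/2}\,|b|^{p/2}, & p\le2,\\
|a-a'|\,|b|\,\max\{|a|,|a'|,|b|\}^{p-2}, & p>2.
\end{cases}
\]
In particular, $|\psi(a,b)|\lesssim\min\{|a|^p,|b|^p\}^{1/q}\max\{|a|^p,|b|^p\}^{1-1/q}$.
\end{fact}
\begin{proof}
For $p\le2$, Schoenberg's theorem \cite{Schoenberg} gives a map $\iota$ from $\R$ to a Hilbert space with $\iota(0)=0$ and $\norm{\iota(a)-\iota(b)}^2=|a-b|^p$. Then $\psi(a,b)=-2\langle\iota(a),\iota(b)\rangle$, and Cauchy--Schwarz applies. For $p>2$, integrate $\partial_a\partial_b\psi=-p(p-1)|a-b|^{p-2}$ and use $\psi(\cdot,0)=0$. The last claim is the case $a'=0$.
\end{proof}

By H\"older's inequality, for all $u,x\in\R^n$ and $I\subseteq[n]$,
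\begin{equation}\label{eq:holder}
\sum_{i\in I}|\psi(u_i,x_i)|\lesssim\Big(\sum_{i\in I}|x_i|^p\Big)^{1/q}\big(\norm{u}_p^p+\norm{x}_p^p\big)^{1-1/q}.
\end{equation}
Hence there is $c_p\in(0,1]$ such that, for all $\eta\in(0,1)$,
\begin{equation}\label{eq:small}
\norm{x}_p^p\le c_p\eta^q\norm{u}_p^p\quad\Longrightarrow\quad\norm{u-x}_p^p=(1\pm\eta)\norm{u}_p^p.
\end{equation}
The next lemma is proved at the end of Section~\ref{sec:transferproof}.

\begin{lemma}[Distance Sketch]\label{lem:sketch}
Let $\eta,\gamma\in(0,1/2]$. There are a finite set $\cW$ with $\log|\cW|\lesssim\eta^{-q}\log(1/\eta)\log(1/\gamma)$, a random seed $\xi$, and maps $\Enc_\xi:\R^n\to\cW$ and $\Est_\xi:\cW\times\R^n\to[0,\infty)$ with the following property. For any fixed $u,x\in\R^n$ with $\norm{x}_p\le1$, with probability at least $1-\gamma$,
\[
\big|\Est_\xi(\Enc_\xi(x),u)-\norm{u-x}_p^p\big|\le\eta\big(1+\norm{u-x}_p^p\big).
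\]
\end{lemma}

\paragraph{Lewis Weights.} As in \cite{HLST}, feature matrices have full column rank. Let $A\in\R^{n\times d}$ have rows $a_i$. Its Lewis weights satisfy $w_i^{2/p}=a_i^\top(\sum_l w_l^{1-2/p}a_la_l^\top)^{-1}a_i$, where zero rows have weight zero and are omitted from all such sums. They exist for every $p>0$ and sum to $d$ \cite{CohenPeng,SZ}. Define scores, and a Euclidean norm on the column space of $A$, by
\[
s_i(A)=d^{q/2-1}w_i,\qquad \norm{v}_E=d^{1/q-1/2}\Big(\sum_i w_i^{1-2/p}v_i^2\Big)^{1/2}.
\]
Then $\sum_i s_i=d^{q/2}$, and every $v$ in the column space satisfies
\begin{equation}\label{eq:lewis}
|v_i|\le s_i^{1/p}\norm{v}_E,\qquad\norm{v}_E\le\norm{v}_p.
\end{equation}
The first inequality is Cauchy--Schwarz. The second is H\"older's inequality when $p\ge2$. When $p<2$, it follows from the first, which gives $\norm{v}_E^2\le\norm{v}_p^p\norm{v}_E^{2-p}$.

\subsection{Two Observations}\label{sec:obs}

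\paragraph{Fitting a shared sample is not enough.} Let $p=2$, $d=1$ and $n=k$, and let $f$ be the identity. Take $y=(1,\dots,1)/\sqrt k$ and $A^j=y+e_j$. If a nonempty sample misses row $j$, then least squares on the sample returns $\theta=1$ for model $j$, whatever the positive weights. Its loss is $1$, whereas $\theta=1/2$ has loss at most $1/2$. So with $o(k)$ labels this rule loses a factor of $2$ on almost all models. The error lies in the term $\norm{A^j\theta}_2^2$, which needs no labels. Algorithm~\ref{alg:lewis} therefore computes that term exactly and samples only the cross term.

\paragraph{The mean squared loss transfers by gradient steps.} Let $p=2$, let $h_j\in\cF_j$ be arbitrary, and let $\bar\ell=\frac1k\sum_j\ell(h_j)$. The following is the argument of \cite{SJ,BPS}, started at a pilot. Draw $J_0,\dots,J_N$ uniformly from $[k]$, where $N\ge16$, and put $\tau=N^{-1/2}$ and $z_1=h_{J_0}$. Let $g_t$ be the point of $\cF_{J_t}$ nearest to $z_t$, and set $z_{t+1}=z_t+\tau(h_{J_t}-g_t)$. The choice of $g_t$ gives $2\langle y-z_t,h_{J_t}-g_t\rangle\ge\ell(g_t)-\ell(h_{J_t})$, so
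\[
\ell(z_{t+1})\le\ell(z_t)-\tau\big(\ell(g_t)-\ell(h_{J_t})\big)+2\tau^2\big(\ell(g_t)+\ell(h_{J_t})\big).
\]
Summing gives $\frac1N\sum_t\E\ell(g_t)\le(1+10\tau)\bar\ell$. Thus fitting every model to a random $z_t$ nearly preserves the mean loss.

This simple argument is specific to Hilbert space. It says little about the models whose optimum is far below $\bar\ell$, and a few badly trained models can make $\bar\ell$ arbitrarily large. Algorithm~\ref{alg:transfer} has none of these limitations.

\subsection{The Algorithms}\label{sec:alg}

\paragraph{Transfer from Pilots.} The algorithm keeps weights on a family of \emph{judges}, each of which is a guess at the loss function $\ell$. Let $\cF=\bigcup_j\cF_j$ and $\eps,\delta\in(0,1/2]$, and set
\[
\eta=\frac{\eps}{100},\quad\mu=\frac{1+5\eta}{1-5\eta},\quad\lambda=(1+\eps)\mu,\quad\zeta=c_p\eta^q,\quad\gamma=\frac{\delta}{40},\quad N_0=\Big\lceil\frac{25}{\delta}\Big\rceil.
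\]
Since $\mu^2\le1+0.22\eps$ and $(1+\eps)^2\le1+2.5\eps$, we have
\begin{equation}\label{eq:const}
\mu\lambda(1+\eps)\le1+3\eps.
\end{equation}

Let $h_{J_1},h_{J_2},\dots$ be the hypotheses of the pilots. The first $N_0$ of them provide centers, and the next $N_0$ provide scales. For each center $z\in\{h_{J_1},\dots,h_{J_{N_0}}\}$, let
\[
\cR_z=\{0,\infty\}\cup\big\{\norm{h_{J_t}-z}_p^p:N_0<t\le2N_0\big\}.
\]
Draw $B=\lceil3\gamma^{-1}\ln(|\cF|/\gamma)\rceil$ independent seeds for Lemma~\ref{lem:sketch}. For each seed $\xi$ and each center $z$, create the following judges $\phi:\cF\to[0,\infty]$, counted with multiplicity.
\begin{itemize}
\item \emph{Type I.} For each $w\in\cW$ and each $\rho'=2^lr$, where $r\in\cR_z\setminus\{0,\infty\}$ and $l$ is an integer with $|l|\le1+\log_2(1/\zeta)$, let
\[
\phi(g)=\rho'\cdot\Est_\xi\big(w,(g-z)/\rho'^{1/p}\big).
\]
\item \emph{Type II.} For each pair $r^-\le r^+$ in $\cR_z$, let
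\[
\phi(g)=\begin{cases}0,&\norm{g-z}_p^p\le r^-,\\ \infty,& r^-<\norm{g-z}_p^p<r^+,\\ \norm{g-z}_p^p,&\text{otherwise.}\end{cases}
\]
\end{itemize}
There are at most $B\exp(D)$ judges, for a deterministic $D\lesssim\eps^{-q}\log(1/\eps)\log(1/\delta)$. The \emph{vote} of $\phi$ for $h$ against $g$ is
\[
v_\phi(h,g)=\mathbf 1\{\phi(g)>\lambda\phi(h)\}-\mathbf 1\{\phi(h)>\lambda\phi(g)\}.
\]
Set $N_1=\lceil8D/\delta\rceil$ and $N=2N_0+N_1$. Every weighted sum of votes is skew-symmetric in $(h,g)$, so it defines a zero-sum game of value zero. Hence the distribution in Line~\ref{line:game} of Algorithm~\ref{alg:transfer} exists. We choose it by a fixed rule that depends only on $\cF_j$, the judges and their current weights.

\begin{algorithm}[t]
\caption{Transfer from Pilots}\label{alg:transfer}
\begin{algorithmic}[1]
\Require Classes $\cF_1,\dots,\cF_k$, parameters $\eps,\delta$
\State draw $J_1,\dots,J_N$ independently and uniformly from $[k]$, and obtain $h_{J_1},\dots,h_{J_N}$
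\State build the judges from the first $2N_0$ pilots, and set $W(\phi)\gets1$ for every judge $\phi$
\For{$t=2N_0+1,\dots,N$}
\State\label{line:game} for each $j$, let $Q_{t,j}$ be a distribution on $\cF_j$ such that
\Statex\hspace{4em}$\sum_\phi W(\phi)\E_{g\sim Q_{t,j}}v_\phi(h,g)\le0$ for all $h\in\cF_j$
\State $W(\phi)\gets W(\phi)\big(1+\frac12\E_{g\sim Q_{t,J_t}}v_\phi(h_{J_t},g)\big)$ for every $\phi$
\EndFor
\State draw $t$ uniformly from $\{2N_0+1,\dots,N\}$
\State\Return $\tilde h_j\sim Q_{t,j}$ for $j=1,\dots,k$
\end{algorithmic}
\end{algorithm}

\paragraph{Average Lewis Weight Sampling.} Algorithm~\ref{alg:lewis} samples by the average of the scores, whose sum is $d^{q/2}$ for every $k$. This sample need not be a subspace embedding for any $A^j$. Each model ignores the rows that are sampled too rarely for it. The analysis shows that, for most models, these rows carry little of the mass of $y$.

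\begin{algorithm}[t]
\caption{Average Lewis Weight Sampling}\label{alg:lewis}
\begin{algorithmic}[1]
\Require Matrices $A^1,\dots,A^k$, activation $f$, parameters $\eps,\beta$
\State $\bar s_i\gets\frac1k\sum_js_i(A^j)$ and $\pi_i\gets\min\{1,\beta\bar s_i\}$ for $i\in[n]$; \ $r\gets\lfloor q\rfloor+1$; \ $\eps_0\gets2^{-p-2}\eps$
\State draw independent sets $S_1,\dots,S_{2r-1}$, each containing every $i$ independently with probability $\pi_i$, and query the labels in their union
\For{$j=1,\dots,k$}
\State $K_j\gets\{i:\pi_i\ge\min\{1,s_i(A^j)\}\}$
\State $F_{j,a}(\theta)\gets\norm{f(A^j\theta)}_p^p+\sum_{i\in S_a\cap K_j}\psi\big(f(A^j\theta)_i,y_i\big)/\pi_i$ for $a\in[2r-1]$
\State $\tilde\theta^j\gets\argmin_\theta\ \med_a F_{j,a}(\theta)+\eps_0L^p\norm{A^j\theta}_p^p$
\EndFor
\State\Return $\tilde\theta^1,\dots,\tilde\theta^k$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

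\begin{theorem}\label{thm:transfer}
Let $p>0$ and $\eps,\delta\in(0,1/2]$. Let $\cF_1,\dots,\cF_k\subset\R^n$ be finite and nonempty, and fix any $y\in\R^n$ and any $h_j\in\cF_j$, $j\in[k]$. Let $\delta_0$ be the fraction of indices $j$ for which $h_j$ is not $(1+\eps)$-optimal. Algorithm~\ref{alg:transfer} reads $N\lesssim\eps^{-q}\delta^{-1}\log(1/\eps)\log(1/\delta)$ of the $h_j$ and no entry of $y$, and
\[
\frac1k\sum_{j=1}^k\Pr\big\{\tilde h_j\text{ is not }(1+3\eps)\text{-optimal}\big\}\le3\delta_0+\delta.
\]
\end{theorem}

\begin{corollary}\label{cor:labels}
Suppose that each $\cF_j$ has a learner that makes at most $m$ queries and, on the label vector $y$, returns a $(1+\eps)$-optimal hypothesis with probability at least $1-\delta$. Then $Nm$ queries suffice to output $(1+3\eps)$-optimal hypotheses for all but an expected $4\delta$ fraction of the classes. The number of query rounds is at most the largest number used by any one learner.
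\end{corollary}
\begin{proof}
Fix the random bits of all $k$ learners in advance, and let $h_j$ be the resulting outputs on $y$. Then $\E\delta_0\le\delta$. Run only the learners $J_1,\dots,J_N$, in parallel, and apply Theorem~\ref{thm:transfer}.
\end{proof}

\paragraph{Remark.} The learners need to succeed only on the actual $y$, so any noise assumption that they use carries over. The multiclass $0$--$1$ loss is covered by one-hot encoding, since Algorithm~\ref{alg:transfer} does not depend on what a query reveals. Additive errors are covered as well. Append a coordinate in which every hypothesis is $0$ and the label is $(\nu/\eps)^{1/p}$. Learners with loss at most $(1+\eps)\mathrm{OPT}_j+\nu$ then yield loss at most $(1+3\eps)\mathrm{OPT}_j+3\nu$, where $\mathrm{OPT}_j=\min_{g\in\cF_j}\ell(g)$. Since $N$ does not depend on $\nu$, label bounds that are logarithmic in $1/\nu$ remain so.

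\begin{theorem}\label{thm:lewis}
Let $p>0$, $\eps\in(0,1/2]$ and $\delta\in(0,1]$, and let $f$ be $L$-Lipschitz with $f(0)=0$. Run Algorithm~\ref{alg:lewis} with $\beta=C\eps^{-q}\delta^{-1}\log^{3q}(2d/(\eps\delta))$, where $C=C(p)$ is large enough. It makes $O(\beta d^{q/2})$ queries in expectation. For every $y\in\R^n$ and all $\theta^1,\dots,\theta^k\in\R^d$, with $H_j$ as in \eqref{eq:goal},
\begin{equation}\label{eq:lewisthm}
\frac1k\sum_{j=1}^k\E\Big(\ell_j(\tilde\theta^j)-\ell_j(\theta^j)-\frac\eps2H_j\Big)_+\le\frac{\eps\delta}{2}\min_jH_j.
\end{equation}
In particular, $\frac1k\sum_j\E\ell_j(\tilde\theta^j)\le\frac1k\sum_j(\ell_j(\theta^j)+\eps H_j)$ already for $\delta=1$. By Markov's inequality, the expected fraction of models that violate \eqref{eq:goal} is at most $\delta$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\eps,\delta>0$ be smaller than a constant depending on $p$. Consider algorithms that, on every input, fail on at most an expected $\delta$ fraction of the models.
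\begin{enumerate}
\item[(a)] Let $p\ge1$ and $m\ge1$. There are classes, each exactly learnable from $m$ one-shot queries, for which finding $(1+\eps)$-optimal hypotheses takes $\Omega(m\eps^{-p}/\delta)$ queries, even adaptively.
\item[(b)] For every $p>0$, the task of Theorem~\ref{thm:transfer} requires $\Omega(\eps^{-q}/\delta)$ pilots, even if $\delta_0=0$ and the pilots are chosen adaptively.
\item[(c)] A one-shot algorithm for \eqref{eq:goal} needs $\Omega(d/(\eps^2\delta))$ queries if $1\le p\le2$. It needs $\Omega\big(d^{p/2}/(\eps^p\delta\log^{p/2}(d/\eps))\big)$ queries if $p>2$ and $d\gtrsim\log(d/\eps)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{sec:transferproof}

Let $z$ be a center of smallest loss, and let $\rho=\ell(z)$. The algorithm knows neither of them. Put
\[
r^-=\max\{r\in\cR_z:r\le\rho\},\qquad r^+=\min\{r\in\cR_z:r>\rho\}.
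\]
Call $h\in\cF$ \emph{typical} if $\ell(h)\ge\rho$ and $\norm{h-z}_p^p\notin(r^-,r^+)$.

\begin{lemma}\label{lem:typical}
For $t>2N_0$, the hypothesis $h_{J_t}$ is typical with probability at least $1-3/(N_0+1)$.
\end{lemma}
\begin{proof}
If $\ell(h_{J_t})<\rho$, then $\ell(h_{J_t})$ is the strict minimum of $N_0+1$ i.i.d.\ variables. This has probability at most $1/(N_0+1)$. Now condition on $J_1,\dots,J_{N_0}$, which fixes $z$ and $\rho$. The $N_0+1$ variables $\norm{h_{J_u}-z}_p^p$, for $N_0<u\le2N_0$ and $u=t$, are i.i.d. Suppose the last one lies in $(r^-,r^+)$. Then it is the strict maximum of those that are at most $\rho$, or the strict minimum of those that exceed $\rho$. By symmetry, each of these events has probability at most $1/(N_0+1)$.
\end{proof}

The next lemma shows that an $\exp(-D)$ fraction of the judges compare hypotheses almost correctly. If $\rho$ is close to a listed scale, a sketch of $y-z$ does this. Otherwise $\rho$ cannot be described, but typical hypotheses can be compared without it.

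\begin{lemma}\label{lem:judges}
Fix $J_1,\dots,J_{2N_0}$. With probability at least $1-\gamma$ over the seeds, there are judges $\phi_1,\dots,\phi_B$, one for each seed, with the following property. For every typical $h\in\cF$ and every $g\in\cF$, all but at most $4\gamma B$ of them satisfy both
\begin{align}
\ell(h)\le(1+\eps)\ell(g)\ &\Longrightarrow\ \phi(h)\le\lambda\phi(g),\label{eq:sound}\\
\ell(g)>\mu\lambda\,\ell(h)\ &\Longrightarrow\ \phi(g)>\lambda\phi(h).\label{eq:complete}
\end{align}
\end{lemma}
\begin{proof}
By the definitions of $\mu$ and $\lambda$, both implications hold if $\phi=(1\pm5\eta)\ell$ at $h$ and at $g$. We distinguish three cases.

\emph{Case 1: $\rho=0$.} Then $z=y$, and the type II judge with center $z$ and pair $(0,0)$ equals $\ell$.

\emph{Case 2: $\rho>0$ and $\cR_z$ meets $[\zeta\rho,\rho/\zeta]$.} Then some admissible $\rho'$ lies in $[\rho,2\rho]$. Let $x=(y-z)/\rho'^{1/p}$, so that $\norm{x}_p\le1$. For the $b$-th seed $\xi$, let $\phi_b$ be the type I judge given by $z$, $\rho'$ and $w=\Enc_\xi(x)$. For each $g\in\cF$, Lemma~\ref{lem:sketch} gives
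\begin{equation}\label{eq:accurate}
|\phi_b(g)-\ell(g)|\le\eta\big(2\rho+\ell(g)\big)
\end{equation}
with probability at least $1-\gamma$, independently over $b$. By the Chernoff bound, \eqref{eq:accurate} fails for more than $2\gamma B$ values of $b$ with probability at most $\exp(-\gamma B/3)\le\gamma/|\cF|$. So with probability at least $1-\gamma$ this happens for no $g\in\cF$. If $h$ is typical, then $\ell(h)\ge\rho$, and either premise forces $\ell(g)\ge\rho/2$. Hence \eqref{eq:accurate} gives $\phi_b=(1\pm5\eta)\ell$ at both $h$ and $g$, for all but $4\gamma B$ values of $b$.

\emph{Case 3: $\rho>0$, $r^-<\zeta\rho$ and $r^+>\rho/\zeta$.} For every seed, take the type II judge $\phi$ given by $z$, $r^-$ and $r^+$. Call $g$ \emph{near} if $\norm{g-z}_p^p\le r^-$, and \emph{far} if $\norm{g-z}_p^p\ge r^+$. By \eqref{eq:small}, a near $g$ has $\phi(g)=0$ and $\ell(g)=(1\pm\eta)\rho$. Likewise, a far $g$ has $\phi(g)>\rho/\zeta$ and $\ell(g)=(1\pm\eta)\phi(g)$. A typical $h$ is near or far, so $\phi(h)<\infty$.
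\begin{itemize}
\item If $g$ is neither near nor far, then $\phi(g)=\infty$ and both conclusions hold.
\item If $h$ is near and $g$ is far, then $\phi(h)=0<\phi(g)$ and both conclusions hold.
\item If both are near, the conclusion of \eqref{eq:sound} holds and the premise of \eqref{eq:complete} fails.
\item If $h$ is far and $g$ is near, then $\ell(h)\geq(1-\eta)\rho/\zeta>2\ell(g)$ and both premises fail.
\item If both are far, then $\phi=(1\pm5\eta)\ell$ at both.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Suppose that the event of Lemma~\ref{lem:judges} holds. Applying the inequality in Line~\ref{line:game} with $j=J_t$ and $h=h_{J_t}$ shows that the total weight never increases. It starts at no more than $B\exp(D)$, and all weights stay positive. So the final weights satisfy
\begin{equation}\label{eq:potential}
\frac1B\sum_{b=1}^B\ln W(\phi_b)\le\ln\Big(\frac1B\sum_{b=1}^BW(\phi_b)\Big)\le D.
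\end{equation}
Let $G_t$ be the change in the left-hand side during round $t$. Let $b\in[B]$ be uniform, let $g\sim Q_{t,J_t}$ be independent of $b$, and write $v=v_{\phi_b}(h_{J_t},g)$. By concavity of the logarithm,
\[
G_t\ge\E_{b,g}\ln(1+v/2)\ge0.4\Pr_{b,g}\{v=1\}-0.7\Pr_{b,g}\{v=-1\}.
\]
Let $P_t$ be the $Q_{t,J_t}$-probability that $g$ is not $(1+3\eps)$-optimal. Let $X_t=0$ if $h_{J_t}$ is typical and $(1+\eps)$-optimal, and let $X_t=1$ otherwise.

Suppose that $X_t=0$, and take $h=h_{J_t}$. The premise of \eqref{eq:sound} holds for every $g\in\cF_{J_t}$, so $\Pr\{v=-1\}\le4\gamma$. By \eqref{eq:const}, the premise of \eqref{eq:complete} holds for every $g\in\cF_{J_t}$ that is not $(1+3\eps)$-optimal, so $\Pr\{v=1\}\ge P_t-4\gamma$. Lemma~\ref{lem:judges} holds for all $g$ at once, so it does not matter that $Q_{t,J_t}$ depends on the seeds. Thus $G_t\ge0.4P_t-4.4\gamma$. If instead $X_t=1$, then $G_t\ge-0.7\ge0.4P_t-1.1$.

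Summing over the $N_1$ rounds and using \eqref{eq:potential}, we get
\[
\sum_tP_t\le2.5D+11\gamma N_1+2.75\sum_tX_t.
\]
Outside the event of Lemma~\ref{lem:judges}, we use $\sum_tP_t\le N_1$. Lemma~\ref{lem:typical} gives $\E X_t\le\delta_0+3/(N_0+1)$. Therefore
\[
\frac1{N_1}\sum_t\E P_t\le\frac{2.5D}{N_1}+12\gamma+2.75\Big(\delta_0+\frac3{N_0+1}\Big)\le3\delta_0+\delta.
\]
Finally, $J_t$ is uniform and independent of $(Q_{t,j})_{j\in[k]}$. So the left-hand side is the expected fraction of outputs that are not $(1+3\eps)$-optimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
It suffices to achieve error $O(\eta)(1+\norm{u}_p^p)$ with probability $3/4$, using $O(\eta^{-q}\log(1/\eta))$ bits. Indeed, $1+\norm{u}_p^p\lesssim1+\norm{u-x}_p^p$, so we can rescale $\eta$, take the median of $O(\log(1/\gamma))$ copies, and replace a negative output by zero.

Let $M=\eta^{-q}$ and $\Gamma=\{\pm(1+\eta^{q/p})^l:l\in\mathbb Z\}$. Round each nonzero $x_i$ toward zero to a point of $\Gamma$, obtaining $x'$. Then $\norm{x-x'}_p^p\le\eta^q$, and by \eqref{eq:holder} the rounding changes $\norm{u-x}_p^p$ by $O(\eta)(1+\norm{u}_p^p)$. So we may assume that $x_i\in\Gamma\cup\{0\}$ for all $i$.

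The seed consists of independent uniform variables $U_1,\dots,U_n\in(0,1]$ and a fully random hash function from $[n]\times\Gamma$ to $[K]$, where $K$ is a large enough polynomial in $1/\eta$. For $v\in\R^n$, let $S(v)=\{i:U_i\le M|v_i|^p\}$, so that $\E|S(v)|\le M\norm{v}_p^p$. The message contains $\norm{x}_p^p$, rounded to a multiple $\nu$ of $\eta$. It also contains the set of hash values of the pairs $(i,x_i)$ with $i\in S(x)$. This set is left empty if $|S(x)|>20M$, which has probability at most $1/20$. The message has $O(M\log K)$ bits.

If $\norm{u}_p^p>M$, the estimate is $\norm{u}_p^p$. By \eqref{eq:holder}, its error is $O(\eta)\norm{u}_p^p$. Otherwise, call $(i,b)\in[n]\times\Gamma$ a \emph{candidate} if $i\in S(u)$ and $1/M\le|b/u_i|^p\le M$. The estimate is
\[
\norm{u}_p^p+\nu+\sum_{(i,b)}\frac{\psi(u_i,b)}{\min\{1,M|u_i|^p,M|b|^p\}},
\]
where the sum is over the candidates whose hash value is in the message. The expected number of candidates is polynomial in $1/\eta$. Given $U_1,\dots,U_n$, a candidate that is not of the form $(i,x_i)$ with $i\in S(x)$ enters the sum with probability at most $20M/K$.

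Write $\alpha_i=\min\{|u_i|^p,|x_i|^p\}$, $\omega_i=\max\{|u_i|^p,|x_i|^p\}$ and $I=\{i:0<\omega_i\le M\alpha_i\}$. With probability at least $0.9$, the sum equals
\[
X=\sum_{i\in I}\mathbf 1\{U_i\le M\alpha_i\}\frac{\psi(u_i,x_i)}{\min\{1,M\alpha_i\}},\qquad\text{and}\qquad \E X=\sum_{i\in I}\psi(u_i,x_i).
\]
By Fact~\ref{fact:psi} and $q\ge2$,
\[
\sum_{i\notin I}|\psi(u_i,x_i)|\lesssim\eta\sum_i\omega_i,\qquad
\operatorname{Var}X\lesssim\frac1M\sum_{i\in I}\Big(\frac{\omega_i}{\alpha_i}\Big)^{1-2/q}\omega_i\le\eta^2\sum_i\omega_i.
\]
Since $\sum_i\omega_i\le1+\norm{u}_p^p$, Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lewis}}

Replacing $f$ by $f(\cdot/L)$ and $A^j$ by $LA^j$, we may assume that $L=1$. Each $S_a$ has expected size at most $m_0=\beta d^{q/2}$, which gives the query bound. The objective defining $\tilde\theta^j$ is continuous, and it is coercive by \eqref{eq:holder}, so its minimum is attained. Put
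\[
\Lambda=\ln^{3/2}(3d+m_0),\qquad Y=\norm{y}_p^p,\qquad\kappa_i^j=\frac{s_i(A^j)}{\beta\bar s_i},\qquad V_j=\sum_i\kappa_i^j|y_i|^p,
\]
where $0/0=0$. The models interact only through the inequality
\begin{equation}\label{eq:average}
\frac1k\sum_{j=1}^kV_j\le\frac Y\beta.
\end{equation}
The following lemma bounds the error of model $j$ in terms of $V_j$, even when $\max_i\kappa_i^j$ is large.

\begin{lemma}\label{lem:key}
For every $j$, every $a$, and every $R>0$ with $R\ge Y$,
\[
\E\sup_{\norm{A^j\theta}_p^p\le R}\big|F_{j,a}(\theta)+Y-\ell_j(\theta)\big|\lesssim\Lambda^2V_j^{1/q}R^{1-1/q}.
\]
\end{lemma}

We first deduce the theorem. If $Y=0$, every $F_{j,a}$ equals $\ell_j$ and the claim is immediate, so let $Y>0$. Fix $j$. Write $x=\Lambda^2V_j^{1/q}$ and $\mathrm{err}(\theta)=|\med_aF_{j,a}(\theta)+Y-\ell_j(\theta)|$. For $l\ge0$, let $R_l=2^lY$, and let $Z_l$ be the supremum of $\mathrm{err}(\theta)$ over $\norm{A^j\theta}_p^p\le R_l$.

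If $Z_l>u$, then at least $r$ of the $2r-1$ independent suprema in Lemma~\ref{lem:key} exceed $u$. By Markov's inequality, $\Pr\{Z_l>u\}\lesssim\min\{1,(xR_l^{1-1/q}/u)^r\}$. Define
\[
\Xi_j=\sum_{l\ge0}\big(Z_l-\eps_0R_l/4\big)_+,\qquad\tau_l=\frac{x}{\eps_0R_l^{1/q}}.
\]
If $x=0$, then $\Xi_j=0$. Otherwise, integrating the tail bound gives
\begin{equation}\label{eq:Xi}
\E\Xi_j\lesssim\sum_l\eps_0R_l\min\{\tau_l,\tau_l^r\}=x^q\eps_0^{1-q}\sum_l\min\{\tau_l^{1-q},\tau_l^{r-q}\}\lesssim\Lambda^{2q}\eps^{1-q}V_j,
\end{equation}
because $(\tau_l)$ is a geometric sequence and $1<q<r$.

For any $\theta$, the least $l$ with $\norm{A^j\theta}_p^p\le R_l$ satisfies $R_l\le Y+2\norm{A^j\theta}_p^p$. Hence $\mathrm{err}(\theta)\le\Xi_j+\eps_0Y/4+\eps_0\norm{A^j\theta}_p^p/2$. Comparing the objective values at $\tilde\theta^j$ and $\theta^j$, we obtain
\[
\ell_j(\tilde\theta^j)\le\ell_j(\theta^j)+\tfrac32\eps_0\norm{A^j\theta^j}_p^p+\tfrac12\eps_0Y+2\Xi_j\le\ell_j(\theta^j)+\tfrac\eps2H_j+2\Xi_j,
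\]
where the last step uses $Y\le2^pH_j$. By \eqref{eq:average} and \eqref{eq:Xi}, $\frac1k\sum_j\E\Xi_j\lesssim\Lambda^{2q}\eps^{1-q}\beta^{-1}\min_jH_j$. The choice of $\beta$ now gives \eqref{eq:lewisthm}.

It remains to prove Lemma~\ref{lem:key}, for which we need a chaining bound. Fix $A=A^j$ with scores $s_i$, and let $\cB$ be the set of vectors $v$ in its column space with $\norm{v}_p\le1$. For a set $I$ of nonzero rows, let $\norm{v}_I=\max_{i\in I}|v_i|/s_i^{1/p}$.

\begin{lemma}\label{lem:chain}
Let $I$ be a random set of nonzero rows, included independently, with $\E|I|\le m_0$. Let $g_i:\R\to\R$ be continuous with $g_i(0)=0$. Suppose that $\Theta=\Theta(I)$ satisfies
\[
\sum_{i\in I}\big(g_i(v_i)-g_i(v_i')\big)^2\le\Theta\,\norm{v-v'}_I^{2p/q}\qquad\text{for all }v,v'\in\cB.
\]
Then $\E\sup_{v\in\cB}\big|\sum_{i\in I}g_i(v_i)-\E\sum_{i\in I}g_i(v_i)\big|\lesssim\Lambda\sqrt{\E\Theta}$.
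\end{lemma}
\begin{proof}
Fix $I$ and let $\Delta=\ln(3d+|I|)$. We claim that, for $0<t\le1$,
\begin{equation}\label{eq:entropy}
\ln\cN(\cB,\norm{\cdot}_I,t)\lesssim\min\big\{d\ln(3/t),\ \Delta\,t^{-2p/q}\big\}.
\end{equation}
By \eqref{eq:lewis}, $\norm{v}_I\le\norm{v}_E\le\norm{v}_p$, so the first bound is the volume bound. For the second we use the dual Sudakov inequality \cite[Section 3.3]{LT}. It states that the unit ball of a Euclidean space has $\ln\cN(\cdot,\norm{\cdot},t)\lesssim(\E\norm{G}/t)^2$ for every seminorm, where $G$ is a standard Gaussian vector of that space. For the norm $\norm{\cdot}_E$, each $G_i/s_i^{1/p}$ has variance at most $1$, so $\E\norm{G}_I\lesssim\sqrt\Delta$. This proves \eqref{eq:entropy} for $p\ge2$.

Let $p<2$, so that $s_i=w_i$. Put $\hat v_i=v_i/w_i^{1/p}$, $b=2+\ln d$, and
\[
\norm{v}_*=\max\Big\{\norm{v}_I,\Big(\sum_iw_i|\hat v_i|^b\Big)^{1/b}\Big\}.
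\]
Then $\E\norm{G}_*\lesssim\sqrt\Delta+d^{1/b}\sqrt b\lesssim\sqrt\Delta$. On $\cB$ we have $|\hat v_i|\le1$ and $\sum_iw_i|\hat v_i|^p\le1$, so $\norm{v}_*\le1$. If $v$ is a difference of two points of $\cB$ and $\norm{v}_*\le t\le2$, then
\[
\norm{v}_E^2=\sum_iw_i\hat v_i^2\le\sum_iw_i\big(t^{2-p}|\hat v_i|^p+t^{2-b}|\hat v_i|^b\big)\lesssim t^{2-p}.
\]
By the dual Sudakov inequality, a subset of $\cB$ of $\norm{\cdot}_*$-diameter at most $t$ thus splits into $\exp(O(\Delta t^{-p}))$ parts of diameter at most $t/2$. Iterating from $t=2$ proves \eqref{eq:entropy}.

By symmetrization \cite[Lemma 6.3]{LT}, the quantity in the lemma is at most $2\E\sup_{v\in\cB}|\sum_{i\in I}\sigma_ig_i(v_i)|$, where the $\sigma_i$ are independent random signs. Dudley's inequality \cite[Theorem 8.1.3]{Vershynin} states that $\E\sup_{x\in X}|\langle\sigma,x\rangle|\lesssim\int_0^\infty\sqrt{\ln\cN(X,\norm{\cdot}_2,u)}\,du$ whenever $0\in X$. Given $I$, it bounds the expectation over the signs by a constant times
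\[
\sqrt\Theta\int_0^1\sqrt{\ln\cN(\cB,\norm{\cdot}_I,u^{q/p})}\,du\lesssim\sqrt\Theta\Big(\int_0^{1/d}\sqrt{d\ln(3/u)}\,du+\int_{1/d}^1\frac{\sqrt\Delta}{u}\,du\Big)\lesssim\sqrt{\Theta\Delta}\,\ln(3d).
\]
Finally, $\E\sqrt{\Theta\Delta}\le\sqrt{\E\Theta\cdot\ln(3d+m_0)}$ by the Cauchy--Schwarz and Jensen inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We drop the indices $j$ and $a$. Replacing $y$ by $y/R^{1/p}$ and $f$ by $f(R^{1/p}\cdot)/R^{1/p}$, we may assume that $R=1\ge Y$. With $v=A\theta\in\cB$, the error is
\[
\sum_i\Big(\frac{\mathbf 1\{i\in S\cap K\}}{\pi_i}-1\Big)\psi(f(v_i),y_i).
\]
Rows with $\pi_i=1$ or $s_i=0$ contribute nothing. Rows outside $K$ have $\kappa_i>1$, so by \eqref{eq:holder} they contribute $O(V^{1/q})$ in total. Let $U$ be the set of remaining rows. For $i\in U$ and $v\in\cB$, we have $|f(v_i)|^p\le|v_i|^p\le s_i=\kappa_i\pi_i\le\pi_i$. Let $I=S\cap U$ and
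\[
g_i(t)=\frac{\psi(f(t),y_i)}{\pi_i},\qquad\hat V=\sum_{i\in I}\frac{\kappa_i|y_i|^p}{\pi_i},\qquad\text{so that}\quad\E\hat V\le V.
\]

\emph{Case $p\le2$.} Fact~\ref{fact:psi} gives $\sum_{i\in I}(g_i(v_i)-g_i(v_i'))^2\lesssim\hat V\norm{v-v'}_I^p$. By Lemma~\ref{lem:chain}, the rows in $U$ contribute $O(\Lambda\sqrt V)$.

\emph{Case $p>2$.} First consider the rows $i\in U$ with $|y_i|^p>\pi_i$. They satisfy $|f(v_i)|\le\kappa_i^{1/p}|y_i|\le|y_i|$, so $|\psi(f(v_i),y_i)|\lesssim\kappa_i^{1/p}|y_i|^p$ for all $v\in\cB$. Their expected contribution is $O(\sum_i\kappa_i^{1/p}|y_i|^p)=O(V^{1/p})$, by H\"older's inequality. Remove these rows from $U$, and hence from $I$ and $\hat V$.

Let $\hat E=\sup_{v\in\cB}\sum_{i\in I}|v_i|^p/\pi_i$. For $v,v'\in\cB$ and $M_i=\max\{|v_i|,|v_i'|\}\le\pi_i^{1/p}$,
\[
\sum_{i\in I}\frac{(|v_i|^p-|v_i'|^p)^2}{\pi_i^2}\lesssim\norm{v-v'}_I^2\sum_{i\in I}\frac{\pi_i^{2/p}M_i^{2p-2}}{\pi_i^2}\le2\hat E\,\norm{v-v'}_I^2.
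\]
Lemma~\ref{lem:chain} gives $\E\hat E\le1+O(\Lambda)(\E\hat E)^{1/2}$, and so $\E\hat E\lesssim\Lambda^2$.

Now let $M_i=\max\{|v_i|,|v_i'|,|y_i|\}$, which is still at most $\pi_i^{1/p}$, and let $\hat Y=\sum_{i\in I}|y_i|^p/\pi_i$. By Fact~\ref{fact:psi} and H\"older's inequality,
\begin{align*}
\sum_{i\in I}\big(g_i(v_i)-g_i(v_i')\big)^2&\lesssim\norm{v-v'}_I^2\sum_{i\in I}\frac{(\kappa_i\pi_i)^{2/p}y_i^2M_i^{2p-4}}{\pi_i^2}\\
&\le\norm{v-v'}_I^2\sum_{i\in I}\frac{\kappa_i^{2/p}y_i^2M_i^{p-2}}{\pi_i}\le\norm{v-v'}_I^2\,\hat V^{2/p}(2\hat E+\hat Y)^{1-2/p}.
\end{align*}
Since $\E\hat Y\le1$, H\"older's inequality gives $\E[\hat V^{2/p}(2\hat E+\hat Y)^{1-2/p}]\lesssim V^{2/p}\Lambda^2$. By Lemma~\ref{lem:chain}, the rows in $U$ contribute $O(\Lambda^2V^{1/p})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).} Let $a=2\eps$, $G=\lfloor a^{-p}\rfloor$ and $K=\lfloor1/(8\delta)\rfloor$. Take $G$ groups of coordinates, each made of $K$ blocks of size $m$, so that there are $k=GK$ blocks. Let $\cF_j=\{\pm e_i:i\text{ in block }j\}$. Reading block $j$ determines an optimal hypothesis in $\cF_j$.

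Independently in each group, give one uniformly random coordinate the label $\pm a$ with a random sign, and give all other coordinates the label zero. Then $Y=\norm{y}_p^p\le1$. Consider a block that contains a nonzero label. The hypothesis with the correct position and sign has loss $Y-a^p+(1-a)^p<Y+1-a$. Every other hypothesis has loss at least $Y+1$. So only the correct one is $(1+\eps)$-optimal.

Fix a group, and let $Q'$ be the number of queries made in it. Until its nonzero label is found, all answers in the group are zero. So that label is among the first $Km/2$ queries to the group with probability at most $1/2$. By Markov's inequality, it is never found with probability at least $1/2-2\E Q'/(Km)$. In that case its sign is uniform given the execution, and the corresponding model fails with probability at least $1/2$.

Let $Q$ be the total number of queries. Summing over the groups, the expected number of failures is at least $G/4-\E Q/(Km)$. It is also at most $\delta k\le G/8$. Hence $\E Q\ge GKm/8\gtrsim m\eps^{-p}/\delta$. With a single group of $k$ blocks, the same calculation shows that $\Omega(km)$ queries are needed for all $k$ models to succeed with probability $7/8$.

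\paragraph{Part (b).} For $p\ge2$, use part (a) with $m=1$ and accuracy $3\eps$. The optimal hypothesis $h_j=\operatorname{sign}(y_j)e_j$, with $\operatorname{sign}(0)=1$, is a function of $y_j$. So a pilot can be simulated by one query.

For $p<2$, take this instance for the squared loss, with accuracy $C'\eps$ for a large $C'=C'(p)$. It involves finitely many hypotheses and label vectors. By the law of large numbers, a suitably scaled Gaussian matrix $\Pi$ with enough rows satisfies $\norm{\Pi u}_p^p=(1\pm\eps/3)\norm{u}_2^p$ for all their differences $u$, with positive probability. Fix such a $\Pi$ and apply it to the instance. Each $\Pi h_j$ is $(1+\eps)$-optimal for the $\ell_p$ loss. Conversely, a $(1+3\eps)$-optimal hypothesis is the image of a $((1+3\eps)(1+\eps))^{2/p}$-optimal one, and this factor is at most $1+C'\eps$. So $\Omega(\eps^{-2}/\delta)$ pilots are needed.

\paragraph{Part (c).} There are a matrix $A$ and a $1$-Lipschitz $f$ for which achieving \eqref{eq:goal} for one model with probability $4/5$ takes $m_1$ queries, where $m_1\gtrsim d/\eps^2$ for $1\le p\le2$ \cite[Theorem 2]{LiTai}, and $m_1\gtrsim d^{p/2}/(\eps^p\log^{p/2}(d/\eps))$ for $p>2$ and $d\gtrsim\log(d/\eps)$ \cite[Theorem 4.2]{ILTW}.

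Take $k=\lfloor1/(10\delta)\rfloor$ disjoint blocks of rows, and let $A^j$ equal $A$ on block $j$ and zero elsewhere. Suppose that a one-shot algorithm makes $Q$ queries in expectation. Then some block $j$ receives at most $Q/k$ queries in expectation, whatever $y$ is. Put any single-model label vector on this block, and zeros elsewhere. Model $j$ fails with probability at most $k\delta\le0.1$, and its block receives more than $10Q/k$ queries with probability at most $0.1$. Hence $10Q/k\ge m_1$. \qed

\section{Conclusion}

We have shown that the labels needed to train almost all of $k$ models do not grow with $k$. A number of trained models that depends only on $p$, $\eps$ and $\delta$ determines near-optimal fits for almost all the others, and we have found this number up to logarithmic factors. For Lipschitz neurons on fixed representations, average Lewis weights give near-optimal mean loss at the label cost of one model, whatever the value of $T$.

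Two questions remain open. The first is whether Theorem~\ref{thm:transfer} can be achieved with polynomially many calls to a training oracle, as Section~\ref{sec:obs} does for the mean squared loss. The second is the exact label overhead in Corollary~\ref{cor:labels} for $1\le p<2$, which lies between $\eps^{-p}/\delta$ and $\tilde O(\eps^{-2}/\delta)$.

\begin{thebibliography}{99}
\small
\bibitem{BPS} A.~B\"armann, S.~Pokutta and O.~Schneider. Emulating the expert: inverse optimization through online learning. In \emph{ICML}, 2017.
\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss and V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Mathematica}, 162, 1989.
\bibitem{OFA} H.~Cai, C.~Gan, T.~Wang, Z.~Zhang and S.~Han. Once-for-all: train one network and specialize it for efficient deployment. In \emph{ICLR}, 2020.
\bibitem{CGG} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
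\bibitem{ChenPrice} X.~Chen and E.~Price. Active regression via linear-sample sparsification. In \emph{COLT}, 2019.
\bibitem{CohenPeng} M.~B.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.
\bibitem{DFMSZ} M.~Daliri, J.~Freire, C.~Musco, A.~Santos and H.~Zhang. Sampling methods for inner product sketching. \emph{Proceedings of the VLDB Endowment}, 17, 2024.
\bibitem{DHSSZ} M.~Dud\'ik, K.~Hofmann, R.~E.~Schapire, A.~Slivkins and M.~Zoghi. Contextual dueling bandits. In \emph{COLT}, 2015.
\bibitem{Fishburn} P.~C.~Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51, 1984.
\bibitem{GHM} A.~Gajjar, C.~Hegde and C.~Musco. Active learning for single neuron models with Lipschitz non-linearities. In \emph{AISTATS}, 2023.
\bibitem{GKMMZ} A.~Gajjar, S.~Kumar, A.~Makkar, C.~Musco and Y.~Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.
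\bibitem{GTXHLM} A.~Gajjar, W.~M.~Tai, X.~Xu, C.~Hegde, Y.~Li and C.~Musco. Agnostic active learning of single index models with linear sample complexity. In \emph{COLT}, 2024.
\bibitem{HVD} G.~Hinton, O.~Vinyals and J.~Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
\bibitem{HLST} S.-J.~Huang, Y.~Li, Y.~Sun and Y.-P.~Tang. One-shot active learning based on Lewis weight sampling for multiple deep models. In \emph{ICLR}, 2024. arXiv:2405.14121.
\bibitem{ILTW} C.~W.~In, Y.~Li, W.~M.~Tai and X.~Wu. Active regression for single-index models with unknown link functions. arXiv:2608.01287, 2026.
\bibitem{Indyk} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{Journal of the ACM}, 53, 2006.
\bibitem{Joshi} N.~Joshi, G.~Li, S.~Bhandari, S.~P.~Kasiviswanathan, C.~Ma and N.~Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
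\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LiTai} Y.~Li and W.~M.~Tai. Near-optimal active regression of single-index models. In \emph{ICLR}, 2025. arXiv:2502.18213.
\bibitem{LLW} D.~Lowell, Z.~C.~Lipton and B.~C.~Wallace. Practical obstacles to deploying active learning. In \emph{EMNLP}, 2019.
\bibitem{MMWY} C.~Musco, C.~Musco, D.~P.~Woodruff and T.~Yasuda. Active linear regression for $\ell_p$ norms and beyond. In \emph{FOCS}, 2022.
\bibitem{SZ} G.~Schechtman and A.~Zvavitch. Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$. \emph{Mathematische Nachrichten}, 227, 2001.
\bibitem{Schoenberg} I.~J.~Schoenberg. Metric spaces and positive definite functions. \emph{Transactions of the AMS}, 44, 1938.
\bibitem{Settles} B.~Settles. Active learning literature survey. Technical report, University of Wisconsin--Madison, 2009.
\bibitem{SJ} P.~Shivaswamy and T.~Joachims. Online structured prediction via coactive learning. In \emph{ICML}, 2012.
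\bibitem{SS} U.~Syed and R.~E.~Schapire. A game-theoretic approach to apprenticeship learning. In \emph{NIPS}, 2007.
\bibitem{TH} Y.-P.~Tang and S.-J.~Huang. Active learning for multiple target models. In \emph{NeurIPS}, 2022.
\bibitem{vTL} G.~van Tulder and M.~Loog. On the reusability of samples in active learning. arXiv:2206.06276, 2022.
\bibitem{VG} E.~Veach and L.~J.~Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In \emph{SIGGRAPH}, 1995.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
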